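# Battery Ownership in Electricity Markets: Capacity Concentration and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the division of storage capacity among owners affects efficiency in the two-settlement market of Anunrojwong, Balseiro, Besbes, and Xu. Supply is linear, demand is stochastic, and lossless batteries compete in quantities subject to energy capacity limits. The known bound on the Price of Anarchy (PoA) for unequal owners grows with the Herfindahl index $H$ of capacity shares and can approach $3/2$. We show that PoA never exceeds the monopoly worst case of $4/3$. We then determine how much the Herfindahl index matters. If $h$ is the largest capacity share and $k$ is the fraction of generators that can adjust in real time, then

$$
\mathrm{PoA}\le 1+\frac{4h^2}{(1+k)^2}+\frac12\left(\frac{1-k}{1+k}\right)^2H .
$$

For every $k$, the coefficient of $H$ is the best possible in a bound that holds for all horizons. When all generators are fast, the worst-case excess PoA lies between $h^2/4$ and $h^2/(1+2h)$ for every ownership structure. The $4/3$ bound survives power limits proportional to capacity. The finer bounds do not: such limits can restore the coefficient $1/2$ on $H$ even when all generators are fast.

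## 1. Introduction

Owners of grid-scale storage differ in size. A market may contain a few large portfolios alongside many single-site operators. A regulator can observe their capacities much more easily than the opportunity costs behind their bids, so efficiency guarantees stated in terms of capacity shares are useful.

Anunrojwong et al. (2024), henceforth ABBX, provide such a guarantee. Their Price of Anarchy divides the cost savings from centrally operated storage by the savings in equilibrium. For $n$ owners whose capacity shares have Herfindahl index $H$, they prove

$$
\mathrm{PoA}\le \frac{2n+3}{2n+4}+\frac H2. \tag{1}
$$

This is tight for equal shares. For unequal shares it leaves two possibilities open. A dominant owner facing many small rivals might do worse than the worst monopolist. And the Herfindahl index might be only an artifact of the analysis. We therefore ask:

> *Which feature of the ownership distribution determines the loss from strategic storage, and does the answer depend on the flexibility of the generation fleet?*

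### 1.1 Summary of Main Contributions

We work in the ABBX model with linear supply and energy capacity limits. Let $h$ be the largest capacity share and $k$ the fraction of fast generators. Note that $h^2\le H\le h$.

**Monopoly Has the Largest Worst Case.** Every division of capacity has $\mathrm{PoA}\le4/3$ (Theorem 1). The proof uses the symmetry between charging and discharging.

**With Fast Generators, the Largest Share Decides.** If $k=1$, the bound for $N$ equal owners holds with $N=1/h$, however the remaining capacity is divided. For every share vector, the resulting bound on $\mathrm{PoA}-1$ is tight within a factor of four (Theorem 2).

**Slow Generators Give the Herfindahl Index an Exact Weight.** Our main result replaces the coefficient $1/2$ in (1) by $\frac12\big(\frac{1-k}{1+k}\big)^2$, at the cost of a term of order $h^2$ (Theorem 3). A construction with a long horizon and many small owners shows that this coefficient is exact (Theorem 4). Given limits $h$ and $H$ on the two concentration measures, the worst-case excess PoA is therefore $\Theta\big(h^2+(1-k)^2H\big)$.

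**The Role of the Storage Technology.** With power limits, the coefficient $1/2$ in (1) is tight even at $k=1$. For convex operating sets without charge–discharge symmetry, PoA can approach $3/2$ (Proposition 1).

### 1.2 Related Work

**Efficiency of Strategic Storage.** We take the model, the equilibrium conditions, and the device of testing against a scaled-down central dispatch from ABBX. Jiang et al. (2026) allow general convex constraints in a single-settlement market. Under linear prices they obtain $4/3$ for one battery and $1+1/(n(n+2))$ for $n$ identical batteries. To our knowledge, (1) is the best previous bound for unequal capacities. Cruise et al. (2016) study unequal stores in a deterministic market and give conditions under which equilibrium storage levels are ordered by capacity. Our Lemma 3 is a comparison result in a similar spirit.

**Concentration and Cournot Competition.** With affine demand and convex costs, Cournot equilibria achieve at least $2/3$ of optimal welfare, and this is tight (Johari and Tsitsiklis 2005). Corchón (2008) shows that asymmetry among firms can enlarge welfare losses substantially. Our owners share one technology, and our bounds use capacity shares rather than equilibrium sales.

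**Mathematical Tools.** The truncation argument in Lemma 3 is standard for obstacle problems (Kinderlehrer and Stampacchia 1980). We were led to it by the analysis of regularization paths in Burger et al. (2016). The ratio $(1-k)/(1+k)$ is the constant in Wielandt's inequality for two inner products with relative condition number $1/k$ (see Horn and Johnson 2013), although we do not invoke that inequality.

## 2. Model

**Demand and Prices.** Net demand $D=(D_1,\dots,D_T)$ has finite second moments. All processes are adapted to its history. For a process $f$, write $\bar f=\mathbb E f$ and $\tilde f=f-\bar f$. Suppose generators supply $d_t^{DA}$ day-ahead and a further $d_t^{RT}$ in real time. Prices are then

$$
\lambda_t^{DA}=\alpha+\beta d_t^{DA},\qquad \lambda_t^{RT}=\lambda_t^{DA}+\frac\beta k d_t^{RT},
$$

where $\beta>0$ and $k\in(0,1]$. With $c(x)=\alpha x+\beta x^2/2$, generation cost is

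$$
\sum_t\Big[(1-k)\,c(d_t^{DA})+k\,\mathbb E\,c\big(d_t^{DA}+d_t^{RT}/k\big)\Big].
$$

**Batteries.** A *state process* is a bounded adapted process $s=(s_0,\dots,s_T)$ with $s_0=s_T$ deterministic. It produces the discharge $(\partial s)_t=s_{t-1}-s_t$. Measuring charge from half full, a battery of capacity $C$ can implement the closed convex set

$$
\mathcal Q(C)=\{\partial s:\ |s_t|\le C/2\text{ almost surely for all }t\}.
$$

Owner $b\in\{1,\dots,n\}$ has capacity $C_b=w_bC$, where $w_1\ge\dots\ge w_n>0$ and $\sum_bw_b=1$. We write

$$
K=\mathcal Q(C),\qquad h=w_1,\qquad N=1/h,\qquad H=\sum_bw_b^2 .
$$

The owners move simultaneously. Owner $b$ chooses a physical dispatch $q_b\in w_bK$ and an expected real-time position $m_b\in\mathbb R^T$ whose entries sum to zero. It sells $\bar q_b-m_b$ day-ahead and $m_b+\tilde q_b$ in real time. With $q=\sum_bq_b$ and $m=\sum_bm_b$, generators supply $d^{DA}=\bar D-\bar q+m$ and $d^{RT}=\tilde D-m-\tilde q$.

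**Profits and Savings.** We use two inner products,

$$
\langle f,g\rangle_0=\sum_t\mathbb E[f_tg_t],\qquad
\langle f,g\rangle=\langle\bar f,\bar g\rangle_0+\frac1k\langle\tilde f,\tilde g\rangle_0,
$$

with norms $\|\cdot\|_0\le\|\cdot\|$. In units of $\beta$, owner $b$ earns $\langle D+m-q,q_b\rangle-\langle m,m_b\rangle/k$. The cost saving relative to no storage is

$$
V(q)-\tfrac12(1/k-1)\|m\|^2,\qquad\text{where }V(q)=\langle D,q\rangle-\tfrac12\|q\|^2 .
$$

The centralized saving is $W^{CN}=\max_KV$, which we assume is positive. Let $W^{DCN}$ be the equilibrium saving and let $\mathrm{PoA}=W^{CN}/W^{DCN}$.

**Equilibrium.** In their Heterogeneous Capacity Bound theorem, ABBX prove that the equilibrium exists, is unique, and satisfies (1). Their proof applies to any $k\le1$ and any closed bounded convex set $K\ni0$ of dispatches that sum to zero on every path. Define

$$
\eta=\frac1{n+1},\qquad\theta=k\eta,\qquad\kappa=k(1-k)\eta^2 .
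$$

Payoffs are concave in each owner's decision, so first-order conditions characterize equilibrium. The condition for $m_b$ is $m+m_b=k\bar q_b$, which gives $m=\theta\bar q$. The condition for $q_b$ is

$$
\langle p-q_b,\,x-q_b\rangle\le0\quad\text{for all }x\in w_bK,\qquad\text{where }p=D-q+\theta\bar q. \tag{2}
$$

Thus every owner projects the same signal $p$ onto its own feasible set. Substituting $D=p+q-\theta\bar q$ gives, for any $z$,

$$
W^{DCN}=\langle p,q\rangle+\tfrac12\|q\|^2-\big(\theta+\tfrac\kappa2\big)\|\bar q\|^2, \tag{3}
$$

$$
V(z)-W^{DCN}=\langle p-\theta\bar q,\,z-q\rangle-\tfrac12\|z-q\|^2+\tfrac\kappa2\|\bar q\|^2. \tag{4}
$$

## 3. Monopoly and the Largest Owner

### 3.1 Arbitrary Ownership

**Theorem 1 (Universal Bound).** *For every $k$, demand distribution, and share vector, $\mathrm{PoA}\le4/3$. The same holds if $K$ is replaced by any closed bounded convex set of balanced dispatches with $K=-K$.*

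The proof is in Appendix B. A monopolist attains the bound.

Unequal owners can waste value in a way a monopolist cannot, because small owners may use their capacity in directions that the large owner finds unattractive. Symmetry limits this waste. Reversing a very unattractive dispatch gives a very attractive one, so a large misallocation can occur only when the equilibrium saving is also large.

### 3.2 Fast Generators

**Theorem 2 (Largest Share).**

*(a) If $k=1$, then for every demand distribution and share vector,*

$$
\mathrm{PoA}\le1+\frac1{N(N+2)}=1+\frac{h^2}{1+2h}.
$$

*When $N$ is an integer, $N$ equal owners attain this bound.*

*(b) For every $k$ and every share vector, some two-period market has $\mathrm{PoA}\ge1+h^2/4$.*

The proof is in Appendix B. With fast generators, a cap of $1/N$ on each owner's share gives the same guarantee as $N$ equal competitors. The reason is that whenever the largest owner values additional room to charge or discharge, every smaller owner has already exhausted that room.

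## 4. The Weight of the Herfindahl Index

### 4.1 Upper Bound

Let $\omega=(1-k)/(1+k)$, so that $1+\omega=2/(1+k)$.

**Theorem 3 (Concentration Bound).** *For every $k\in(0,1]$, horizon, demand distribution, and share vector,*

$$
\mathrm{PoA}\le1+(1+\omega)^2h^2+\frac{\omega^2}2H .
$$

ABBX estimate $k=0.89$ for California and $k=0.60$ for Texas. At these values the coefficient of $H$ is about $0.0017$ and $0.031$. Consider twenty owners with 3% each and a finely divided remainder. Bound (1) allows an excess PoA of about 0.9%, while Theorem 3 allows about 0.10% and 0.20%. For nearly equal shares, (1) remains the stronger bound.

The proof of (1) divides the central dispatch among owners in proportion to capacity. We use a different division, constructed in Appendix A.

**Lemma 1 (Reallocation).** *Let $z\in K$ and $\gamma\in[0,1)$. There are $u_1,\dots,u_n$ with $\sum_bu_b=z$ such that:*

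*(i) $\zeta_b:=\gamma w_bz+(1-\gamma)u_b$ belongs to $w_bK$;*

*(ii) $\sum_b\langle u_b,x_b-\zeta_b\rangle_0+\langle u_1,z-\sum_bx_b\rangle_0\ge0$ whenever $x_b\in w_bK$ for all $b$;*

*(iii) $\|u_1-hz/2\|_0\le h\|z\|_0/2$.*

**Proof of Theorem 3.** Fix $z\in K$, set $e=z-q$, and apply Lemma 1 with $\gamma=\omega^2/2$. Define $Af=(1+\omega)\bar f+(1-\omega)\tilde f$. Since $1-\omega=k(1+\omega)$,

$$
\langle Af,g\rangle=(1+\omega)\langle f,g\rangle_0,\qquad\|Af-f\|=\omega\|f\|,\qquad\|Af\|\le(1+\omega)\|f\|_0. \tag{5}
$$

We first bound $\langle p,e\rangle$. Let

$$
\xi_b=2\zeta_b-u_b=\omega^2w_bz+(1-\omega^2)u_b .
$$

This point lies on the segment from $\zeta_b$ to $w_bz$, so it belongs to $w_bK$. Also $\sum_b\xi_b=z$. Test (2) with $\xi_b$, sum over $b$, and add $1+\omega$ times inequality (ii) with $x_b=q_b$:

$$
\langle p,e\rangle\le\langle Au_1,e\rangle+\sum_b\big[\langle q_b,\xi_b-q_b\rangle+\langle Au_b,q_b-\zeta_b\rangle\big].
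$$

With $c_b=(\xi_b+Au_b)/2$, the bracket equals $\|c_b\|^2-\langle Au_b,\zeta_b\rangle-\|q_b-c_b\|^2$. Using $2\zeta_b=\xi_b+u_b$, then (5), then convexity of the squared norm,

$$
\begin{aligned}
4\|c_b\|^2-4\langle Au_b,\zeta_b\rangle
&=\|\xi_b\|^2+\|Au_b-u_b\|^2-\|u_b\|^2\\
&=\|\xi_b\|^2-(1-\omega^2)\|u_b\|^2\;\le\;\omega^2w_b^2\|z\|^2 .
\end{aligned}
$$

The mean of $\sum_b(c_b-q_b)$ is $\bar e+\omega\bar z/2$. By Cauchy–Schwarz,

$$
\sum_b\|q_b-c_b\|^2\ge\eta\|\bar e+\omega\bar z/2\|^2\ge\eta\|\bar e\|^2+\eta\omega\langle\bar z,e\rangle .
$$

Therefore

$$
\langle p,e\rangle\le\frac{\omega^2H}4\|z\|^2+\langle Au_1-\eta\omega\bar z,e\rangle-\eta\|\bar e\|^2. \tag{6}
$$

We next convert (6) into a cost comparison. Note that

$$
\eta-\theta-\kappa=\eta(1-k)(1-k\eta)\ge\eta(1-k)/2\ge0. \tag{7}
$$

Put $\varphi=\theta+\kappa+\eta\omega$, and substitute (6) and $\bar q=\bar z-\bar e$ into (4). The coefficient of $\|\bar e\|^2$ is $\theta+\kappa/2-\eta\le0$. Dropping that term and maximizing over $e$ gives

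$$
V(z)-W^{DCN}\le\frac{\omega^2H}4\|z\|^2+\frac12\Big(\|Au_1-\varphi\bar z\|^2+\kappa\|\bar z\|^2\Big). \tag{8}
$$

Let $\psi=\varphi/(1+\omega)$, so that $Au_1-\varphi\bar z=A(u_1-\psi\bar z)$. By (iii),

$$
\|u_1-\psi\bar z\|_0^2\le2\|u_1-hz/2\|_0^2+2\|hz/2-\psi\bar z\|_0^2\le h^2\|z\|_0^2-2\psi(h-\psi)\|\bar z\|^2 .
$$

Since $\varphi\ge k\eta$ and $h\ge\eta$, inequality (7) gives

$$
2(1+\omega)^2\psi(h-\psi)=2\varphi\big((1+\omega)h-\varphi\big)\ge2k\eta(\eta-\theta-\kappa)\ge\kappa .
$$

By (5), the parenthesis in (8) is thus at most $(1+\omega)^2h^2\|z\|^2$. Writing $\Lambda$ for the bound in the theorem, we have shown

$$
W^{DCN}\ge\langle D,z\rangle-\frac\Lambda2\|z\|^2\qquad\text{for all }z\in K .
$$

Take $z=z^*/\Lambda$, where $z^*$ is the centralized optimum. The right side then equals $W^{CN}/\Lambda$. ∎

### 4.2 A Matching Lower Bound

An *$(\ell,h,\varepsilon)$-market* has $\ell$ owners with share $h$, where $\ell h\le2/3$, and the remaining capacity divided into equal shares $\varepsilon$. Its Herfindahl index tends to $\ell h^2$ as $\varepsilon\to0$.

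**Theorem 4 (Tightness).** *Fix $k<1$, $\ell$, and $h$. Let $P_\varepsilon$ be the supremum of PoA in $(\ell,h,\varepsilon)$-markets over horizons and two-scenario demand distributions. Then*

$$
\liminf_{\varepsilon\to0}P_\varepsilon\ge1+\frac{(1-k)^2}{2(1+k)(1+k+36h)}\,\ell h^2 .
$$

The construction, given in Appendix C, exhibits a distortion that equal owners never display. In one scenario all batteries cycle fully. In the other there is little reason to cycle, but the large owners carry out part of their day-ahead schedule anyway, because undoing it would move the real-time price against them. The small owners trade in the opposite direction. These trades cancel, yet they occupy capacity that a planner would keep charged while prices drift upward.

**Corollary 1.** *For $0<h^2\le H\le h$, let $P(k,h,H)$ be the supremum of PoA over all horizons, demand distributions, and share vectors with largest share at most $h$ and Herfindahl index at most $H$. Then*

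$$
\frac{h^2+(1-k)^2H}{624}\le P(k,h,H)-1\le4\big(h^2+(1-k)^2H\big).
$$

*For fixed $k$, if $H/h^2\to\infty$ with $H\le2h/3$, then*

$$
\frac{P(k,h,H)-1}H\longrightarrow\frac12\left(\frac{1-k}{1+k}\right)^2 .
$$

## 5. Extensions

We now change the storage technology while keeping owner $b$'s feasible set equal to $w_bK$. A power limit proportional to capacity replaces $K$ by $\{q\in\mathcal Q(C):|q_t|\le\chi C\text{ for all }t\}$ for some $\chi>0$. This set is convex and symmetric, so (1) and Theorem 1 still apply. Theorems 2(a) and 3 do not.

**Proposition 1 (Other Technologies).** *Let $k=1$ and $T=2$.*

*(a) With a power limit $\chi=2/3$, there are $(\ell,h,\varepsilon)$-markets whose PoA is at least $1+\ell h^2/(2(1+3h))-o(1)$ as $\varepsilon\to0$.*

*(b) Over closed bounded convex sets $K\ni0$ of balanced dispatches, not necessarily symmetric, the supremum of PoA is $3/2$.*

The proof is in Appendix D. The proposition also shows why an argument based only on convexity and scaling cannot lower either the coefficient $1/2$ in (1) or its supremum $3/2$.

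## 6. Conclusion

For lossless, energy-constrained batteries facing linear supply, no division of ownership has a worse guarantee than monopoly. When all generators are fast, the largest capacity share determines the worst-case loss up to a constant factor. Slow generators add a term proportional to the Herfindahl index, with exact worst-case coefficient $\frac12\big(\frac{1-k}{1+k}\big)^2$. Power limits can make that index matter as well.

Two questions remain. The construction in Theorem 4 lets the horizon grow, and we have not determined the worst case for a fixed horizon. We also do not claim that the coefficient of $h^2$ in Theorem 3 is optimal when $k<1$.

## References

Anunrojwong, J., S. R. Balseiro, O. Besbes, and B. Xu (2024). Battery operations in electricity markets: Strategic behavior and distortions. arXiv:2406.18685. We refer to the revised $T$-period version.

Burger, M., G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers (2016). Spectral decompositions using one-homogeneous functionals. arXiv:1601.02912.

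Corchón, L. C. (2008). Welfare losses under Cournot competition. *International Journal of Industrial Organization* 26.

Cruise, J., L. Flatley, and S. Zachary (2016). Impact of storage competition on energy markets. arXiv:1606.05361.

Horn, R. A., and C. R. Johnson (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

Jiang, Z., X. Nie, and S. Skoulakis (2026). The welfare gap of strategic storage: Universal bounds and price non-linearity. arXiv:2602.19660.

Johari, R., and J. N. Tsitsiklis (2005). Efficiency loss in Cournot games. Technical report, MIT LIDS.

Kinderlehrer, D., and G. Stampacchia (1980). *An Introduction to Variational Inequalities and Their Applications*. Academic Press.

## Appendix A. Projections and Reallocation

**Lemma 2 (Scaled Projections).** *In a Hilbert space, let $f_b$ be the projection of a point $p$ onto $w_bS$, where $S$ is nonempty, closed, and convex. Let $f=\sum_bf_b$. Then*

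$$
\langle f-Nf_1,f-nf_1\rangle\le0,\qquad N\|f_1\|^2\le\langle f_1,f\rangle\le n\|f_1\|^2,\qquad\langle p,f\rangle\ge N\langle p,f_1\rangle .
$$

**Proof.** Put $x_b=f_b/w_b\in S$. Adding the projection inequalities of owners $1$ and $b$ gives $\langle f_b-f_1,x_b-x_1\rangle\le0$. So $f_b$ lies in the ball whose diameter joins $(w_b/h)f_1$ to $f_1$. Adding centers and radii, $f$ lies in the ball whose diameter joins $Nf_1$ to $nf_1$. This proves the first two claims.

The ball containing $f_b$ also gives $\langle x_1,x_b-x_1\rangle\ge0$. Hence

$$
\langle p,x_b-x_1\rangle\ge w_b\langle x_b,x_b-x_1\rangle\ge w_b\langle x_1,x_b-x_1\rangle\ge0 .
$$

Averaging with weights $w_b$ proves the third claim. ∎

**Lemma 3 (Truncation).** *Let $c\ge0$, and let $s^-\le-c/2$ and $s^+\ge c/2$ be state processes. Let $f\in\mathcal Q(R)$, and let $r$ be its $\|\cdot\|_0$-projection onto $\{\partial s:s^-\le s\le s^+\}$. Then $f-r\in\mathcal Q\big((R-c)^+\big)$.*

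**Proof.** If $R\le c$, then $r=f$. Otherwise write $f=\partial\sigma$ with $|\sigma|\le R/2$, and $r=\partial s$ with $s^-\le s\le s^+$. Let $d$ be $\sigma-s$ clipped to $[-(R-c)/2,(R-c)/2]$, and put $s'=\sigma-d$.

Where the upper clip acts, $s<s'\le c/2$. Where the lower clip acts, $s>s'\ge-c/2$. Elsewhere $s'=s$. Thus $s'$ is a feasible state process.

Clipping is 1-Lipschitz, so $\|f-\partial s'\|_0=\|\partial d\|_0\le\|f-r\|_0$. Uniqueness of the projection gives $f-r=\partial d\in\mathcal Q(R-c)$. ∎

**Proof of Lemma 1.** Write $z=\partial\sigma$ with $|\sigma|\le C/2$, and let $K'=(K-\gamma z)/(1-\gamma)$. The set $w_bK'$ has the form in Lemma 3, with $c=C_b$ and

$$
s^\pm=\frac{w_b(\pm C/2-\gamma\sigma)}{1-\gamma}.
$$

Minimize $\sum_b\|u_b\|_0^2$ subject to $\sum_bu_b=z$ and $u_b\in w_bK'$ for $b\ge2$, *leaving $u_1$ unconstrained*. This is a projection onto a nonempty closed convex set, so a minimizer exists. Its first-order conditions say that each $u_b$ with $b\ge2$ is the $\|\cdot\|_0$-projection of $u_1$ onto $w_bK'$.

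We show that $u_1$ is nevertheless feasible. It has a bounded state process, so there is a least $R$ with $u_1\in\mathcal Q(R)$. Suppose $R>C_1$. By Lemma 3,

$$
nu_1=z+\sum_{b\ge2}(u_1-u_b)\in\mathcal Q\Big(C+\sum_{b\ge2}(R-C_b)\Big)=\mathcal Q\big(C_1+(n-1)R\big).
$$

This forces $nR\le C_1+(n-1)R$, a contradiction. Hence $u_1\in\mathcal Q(C_1)\subseteq w_1K'$, and (i) holds for every $b$.

Every $u_b$, including $u_1$, is now the projection of $u_1$ onto $w_bK'$. Testing with $(x_b-\gamma w_bz)/(1-\gamma)$ gives $\langle u_b-u_1,x_b-\zeta_b\rangle_0\ge0$, and summing gives (ii). Finally, Lemma 2 gives $h\langle u_1,z\rangle_0\ge\|u_1\|_0^2$, which is (iii). ∎

## Appendix B. Proofs for Section 3

Define

$$
\nu=p-q_1,\qquad J=\max_{x\in K}\langle\nu,x\rangle\ge0,\qquad G=J-\langle\nu,q\rangle\ge0,\qquad L=W^{CN}-W^{DCN}.
$$

By (2), $\langle\nu,q_1\rangle=hJ$. In (4), bound $\langle\nu,z-q\rangle$ by $G$ and maximize the remaining quadratic in $z-q$. This gives

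$$
L\le G+\tfrac12\|q_1-\theta\bar q\|^2+\tfrac\kappa2\|\bar q\|^2. \tag{9}
$$

**Constructing instances.** All our examples have two scenarios, revealed in period 1. We choose $p$, compute its projections $q_b$, and set $D=p+q-\theta\bar q$. By (2), the $q_b$ form the equilibrium for this demand. Adding a scenario-dependent constant to $D$ changes no payoff or saving, because dispatches sum to zero on each path. We use such constants to make demand positive and to ensure that $D_1$ reveals the scenario.

### B.1 Proof of Theorem 1

We must show $W^{DCN}\ge3L$. Put $g=q-q_1$ and $a=\langle q_1,g\rangle$, so that $\langle p,q\rangle=J-G+\|q_1\|^2+a$. We use three inequalities:

$$
a\ge G+(N-1)\|q_1\|^2,\qquad\|g\|^2\le(n-1)a,\qquad G\le2(1-h)J. \tag{10}
$$

The first is the last claim of Lemma 2. The other two claims of that lemma give

$$
\|g\|^2\le(n-1)a+(N-1)\big(a-(n-1)\|q_1\|^2\big)\le(n-1)a .
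$$

For the third, $K=-K$ implies $\langle\nu,q_b\rangle\ge-w_bJ$, so $\langle\nu,q\rangle\ge(2h-1)J$.

Combining (3) and (9), and using $\langle q_1,\bar q\rangle=\|\bar q\|^2-\langle g,\bar q\rangle$, we obtain

$$
W^{DCN}-3L\ge J-4G+2a+\tfrac12\|g\|^2-X,
$$

where

$$
X=3\theta\langle g,\bar q\rangle-\big(2\theta-2\kappa-\tfrac32\theta^2\big)\|\bar q\|^2 .
$$

Since $\kappa+\theta^2=\theta\eta$,

$$
X\le\theta\big(3\langle g,\bar q\rangle-2(1-\eta)\|\bar q\|^2\big)\le\frac{9\theta\|g\|^2}{8(1-\eta)}\le\frac{9\|g\|^2}{8n}.
$$

By (10), this is at most $a$ when $n\le9$, and at most $a+\|g\|^2/80$ when $n\ge10$. Therefore

$$
W^{DCN}-3L\ge J-4G+a+\tfrac{39}{80}\|g\|^2. \tag{11}
$$

If $G=0$, the right side is nonnegative. Otherwise (10) implies $h<1$ and $q_1\ne0$. By homogeneity we may take $\|q_1\|=1$. Write $N-1=\tau^2G$ with $\tau>0$. Then (10) gives

$$
J\ge\frac G2+\frac1{2\tau^2},\qquad\|g\|\ge a\ge G(1+\tau^2).
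$$

By the AM–GM inequality, the right side of (11) is at least

$$
\frac1{2\tau^2}+\frac{39}{80}G^2(1+\tau^2)^2+G\Big(\tau^2-\frac52\Big)
\ge G\left[\sqrt{\frac{39}{40}}\Big(\tau+\frac1\tau\Big)+\tau^2-\frac52\right].
$$

Using $\sqrt{39/40}>0.98$ and $\tau^2\ge\tau-1/4$, the bracket is at least

$$
1.98\,\tau+0.98/\tau-2.75\ge2\sqrt{1.9404}-2.75>0 .\qquad∎
$$

### B.2 Proof of Theorem 2

*Upper bound.* When $k=1$, the two inner products coincide, $\theta=\eta$, and $\kappa=0$.

We first show $G=0$. Let $r$ be the projection of $q_1$ onto $w_bK$. Lemma 3 gives $q_1-r\in(h-w_b)K$, so

$$
hJ=\langle\nu,r\rangle+\langle\nu,q_1-r\rangle\le w_bJ+(h-w_b)J .
$$

Equality forces $\langle\nu,r\rangle=w_bJ$. Both $\nu$ and $q_1-r$ are therefore normal to $w_bK$ at $r$, and so is their sum $p-r$. Thus $r=q_b$. Summing over $b$ gives $G=0$.

Let $f=q-Nq_1$ and $\tau=\eta(N+2)$. By (3) and (9), and since $N\langle q_1,\bar q\rangle=\|\bar q\|^2-\langle f,\bar q\rangle$,

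$$
2W^{DCN}-2N(N+2)L\ge2(N+1)\langle q_1,f\rangle+\|f\|^2-2\tau\langle f,\bar q\rangle+\eta(2N+2-N\tau)\|\bar q\|^2 .
$$

Lemma 2 gives $\langle q_1,f\rangle\ge0$ and $\|f\|^2\le(n-N)\langle q_1,f\rangle$. The first term on the right is therefore at least $\tau\|f\|^2$. Minimizing over $f$ leaves

$$
\eta\left[2N+2-N\tau-(N+2)\frac\tau{1+\tau}\right]\|\bar q\|^2 .
$$

Because $n\ge N\ge1$, we have $\tau\le(N+2)/(N+1)\le3/2$. Each of the two subtracted terms is then at most $N+1$. Hence $W^{DCN}\ge N(N+2)L$.

*Lower bounds.* Take any $k$, with $T=2$ and $C=2$. Let $v$ equal $(1,-1)$ or $(-1,1)$ with equal probability. Then $v$ maximizes $\langle v,\cdot\rangle$ over $K$. For $p=\tau v$ with $\tau>0$, it follows that $q_b=\min(\tau,w_b)v$. Write $q=Qv$. Since $\bar q=0$, equations (3) and (4) give

$$
\mathrm{PoA}-1\ge\frac{\tau d-d^2/2}{\tau Q+Q^2/2}\qquad\text{for }0\le d\le1-Q .
$$

For $N$ equal owners, $\tau=d=1/(N+1)$ gives $1/(N(N+2))$. For arbitrary shares, take $\tau=2h/3$. Then $Q\le1-h/3$, and $d=h/3$ gives

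$$
\mathrm{PoA}-1\ge\frac{h^2}{(3-h)(1+h)}\ge\frac{h^2}4 .\qquad∎
$$

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4

Let $C=1$, and measure states in $[0,1]$. Take $T\ge4$ even and $\varepsilon\le(1-k)h/8$. There are two equally likely scenarios, *active* and *idle*.

A state process is a function on the following nodes. The root represents times $0$ and $T$ and has weight $1$. For each scenario and each $1\le t\le T-1$ there is a node of weight $1/2$. Write $\int$ for the weighted sum over nodes.

*Optimality conditions.* Define

$$
(\partial^*f)_0=\mathbb E[f_1-f_T],\qquad(\partial^*f)_t=f_{t+1}-f_t,\qquad Mf=f-(1-k)\bar f .
$$

Then $k\langle f,\partial s\rangle=\int s\,\partial^*Mf$. Every node function $a$ with $\int a=0$ equals $\partial^*Mp$ for some $p$: take partial sums of $a$ along each scenario and invert $M$.

Let $\mathcal L=\partial^*M\partial$. For states in $[0,1]$ we have $|\mathcal Ls|\le4$. By (2), $w\,\partial s$ is the projection of $p$ onto $wK$ if the residual $a-w\mathcal Ls$ is nonnegative where $s=1$, nonpositive where $s=0$, and zero elsewhere.

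*The instance.* Put $S=\ell h$, $\delta=\omega/2$, and $\delta'=S\delta/(1-S)<1$. The table specifies $a$ and the states per unit of capacity, $s^L$ for large owners and $s^F$ for small owners.

| Node | $s^L$ | $s^F$ | $a$ |
|---|---|---|---|
| root; active, $t$ even | $1$ | $1$ | $4h$ |
| active, $t$ odd | $0$ | $0$ | $-B$ |
| idle, $t$ odd | $1-\delta$ | $1$ | $(1-k)h/2$ |
| idle, $t$ even | $1$ | $1-\delta'$ | $\varepsilon\mathcal Ls^F$ |

Choose $B$ so that $\int a=0$. The first row contributes $(T+2)h$ and the second contributes $-BT/4$. The idle nodes contribute an amount $I$ with

$$
0\le T\big((1-k)h/8-\varepsilon\big)\le I\le Th/4 .
$$

Hence $4h\le B\le9h$, and $|a|\le9h$ everywhere.

*Verification.* In the first two rows, $|a|\ge4h$ gives the required signs for both types of owner. In the idle scenario,

$$
(M\partial s^L)_t=(-1)^{t+1}\left[\delta-\frac{(1-k)(1+\delta)}2\right]=(-1)^t\,\frac{1-k}4 .
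$$

So $\mathcal Ls^L$ equals $(1-k)/2$ at odd idle nodes and $-(1-k)/2$ at even ones. A large owner's residual is thus zero at odd idle nodes, and at least $(1-k)h/2-4\varepsilon\ge0$ at even ones. A small owner's residual is zero at even idle nodes and satisfies the same lower bound at odd ones. The table therefore describes the equilibrium.

*Savings.* The aggregate state is $1-S\delta$ at every idle node. Let $z\in K$ be obtained by raising it to $1$ at those nodes. Then $k\langle p,z-q\rangle=S\delta I$, and $z-q$ vanishes outside periods $1$ and $T$. By (4), as $T\to\infty$,

$$
k\,(W^{CN}-W^{DCN})\ge S\delta T\big((1-k)h/8-\varepsilon\big)-O(1).
$$

The dispatch $z$ alternates between $1$ and $-1$ in the active scenario and is zero in the idle one. Hence $k\|q\|^2=T(1+k)/4+O(1)$. Since $\int a=0$, we also have $k\langle p,q\rangle\le\frac12\int|a|\le9hT/2$. By (3),

$$
kW^{DCN}\le T(1+k+36h)/8+O(1).
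$$

Letting $T\to\infty$ gives

$$
P_\varepsilon-1\ge\frac{S\delta\big((1-k)h-8\varepsilon\big)}{1+k+36h}.
$$

Substituting $S$ and $\delta$ and letting $\varepsilon\to0$ completes the proof. ∎

### C.2 Proof of Corollary 1

Theorem 3 gives the upper bounds in both statements.

For the first lower bound, consider one owner with share $h/2$ and a sufficiently finely divided remainder. Theorem 2(b) gives $P-1\ge h^2/16$. If $H\ge2h^2$ and $k<1$, apply Theorem 4 with $\ell=\lfloor H/(2h^2)\rfloor$. Here $\ell h\le1/2$ and $H/4\le\ell h^2\le H/2$, so $P-1\ge(1-k)^2H/608$. If $H<2h^2$ or $k=1$, this last inequality already follows from $P-1\ge h^2/16$. The two inequalities together give the constant $624$.

For the limit with $k<1$, apply Theorem 4 with the largest $\ell$ such that $\ell h^2<H$. Then $\ell h\le2/3$ and $\ell h^2/H\to1$. Moreover $h\to0$, because $H/h^2\le1/h$. For $k=1$, the upper bound suffices. ∎

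## Appendix D. Proofs for Section 5

**Proof of Proposition 1.** Take a normal scenario and a rare scenario of probability $\pi$. Identify a balanced dispatch with its first-period values $(x,x')$ in the two scenarios. The squared norm is then $2[(1-\pi)x^2+\pi x'^2]$. Write $p=(p_0,p')$.

*(a)* With $C=1$,

$$
K=\{(x,x'):\ |x|\le2/3,\ |x'|\le2/3,\ |x-x'|\le1\}.
$$

Put $S=\ell h$ and $y=1/3+S/(6(1-S))\le2/3$. Choose $p_0=h/6$, and define $p'$ by

$$
\pi\big(p'-\varepsilon(y-1)\big)=-(1-\pi)(p_0-\varepsilon y).
$$

For small $\varepsilon$ and $\pi$, we have $p_0>\varepsilon y$ and $p'<-2h/3$. Per unit of capacity, a large owner's projection is then $(1/6,-2/3)$, on the edge $x'=-2/3$. A small owner's projection is $(y,y-1)$, on the edge $x-x'=1$. Thus $q=(1/3,\,-2/3+S/6)$.

Compare with $z=(1/3,-2/3)\in K$, letting $\pi\to0$ and then $\varepsilon\to0$. Since $\pi p'\to-h/6$, the right side of (4) tends to $Sh/18$. The limit of (3) is at most $1/9+h/3$. Their ratio is at least $\ell h^2/(2(1+3h))$.

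*(b)* The upper bound follows from (1). For the lower bound, fix $c\in(0,1/3)$ and let

$$
K=\{(x,x'):\ 0\le x'\le\min(x,3c),\ x\le1\}.
$$

One owner has share $h=1-c$, and the remainder is divided into shares $\varepsilon<hc$. Choose $p_0=\varepsilon$, and define $p'$ by $\pi(p'-hc)=(1-\pi)(hc-\varepsilon)$.

For small $\pi$, the projections per unit of capacity are $(c,c)$ for the large owner and $(1,3c)$ for the others. Hence $q=(hc+c,\,hc+3c^2)$.

Compare with $z=(3c,3c)$, letting $\pi\to0$ and then $\varepsilon\to0$, so that $\pi p'\to hc$ and $\theta\to0$. The right side of (4) tends to $3c^2+O(c^3)$, and (3) tends to $6c^2+O(c^3)$. Letting $c\to0$ shows that the supremum of PoA is at least $3/2$. ∎
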